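# A Constant-Factor Approximation for k-Median with Non-Uniform Soft Capacities

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the metric $k$-median problem with non-uniform soft capacities. Clients have unit demand and every facility has its own capacity. Several copies of a facility may be opened, but at most $k$ copies in all. We give a deterministic polynomial-time algorithm that comes within an absolute constant factor of the optimum and violates neither the capacities nor the bound $k$. The best ratio previously known was $O(\log k)$. The main step concerns soft-capacitated facility location with equal opening costs, where we lose a constant factor on the service cost and nothing on the facility cost. Our constants are very large.

## 1. INTRODUCTION

The size of a facility location solution can be limited in two ways: by bounding the number of open facilities, or by bounding the number of clients that each one serves. Arya et al. [3] treated both by local search. They obtained a $(3+\epsilon)$-approximation for $k$-median. They also obtained a constant factor for facility location with *non-uniform soft capacities*, where a copy of facility $i$ serves at most $u_i$ clients and any number of copies may be bought. The two ratios now stand at $1+2/e+\epsilon$ [18] and $2$ [16]. We impose both limits together.

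The analysis in [3] shows where the difficulty lies. Without capacities, it bounds the facility cost by *one* times the optimal facility cost, plus a multiple of the optimal service cost. With capacities, the coefficient is three. Lagrangian relaxation, as used by Jain and Vazirani [12], recovers exactly $k$ facilities only when the coefficient is one.

Earlier polynomial-time constant factors therefore come with a violation. Charikar et al. [5] exceeded uniform capacities by a constant factor, and Chuzhoy and Rabani [6] did the same for non-uniform soft capacities. Li opened $(1+\epsilon)k$ facilities, first for uniform capacities [13] and then for non-uniform soft capacities [14]. Demirci and Li [9] exceeded capacities by a factor $1+\epsilon$. Dai and Li [8] recently obtained both kinds of guarantee for *hard* capacities, where only one copy of each facility is available. All these $(1+\epsilon)$-violation results have ratios that tend to infinity as $\epsilon\to0$. Without violations, constant factors were known in time exponential in $k$ [1, 7]. The best polynomial-time ratio was $O(\log k)$, by tree embeddings (see [1, 8]).

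**Our Results:** Both results are for metric distances, unit demands and non-uniform soft capacities. Both algorithms are deterministic and run in polynomial time.

1. For $k$-median, we give an $O(1)$-approximation with no violation (Theorem 5.2). By a reduction of Li [13, Theorem 1.2], this also covers uniform hard capacities. It does not cover non-uniform hard capacities.

2. For facility location in which every copy has the same opening cost, we find a solution whose total cost is at most the facility cost plus $O(1)$ times the service cost of any solution (Theorem 4.7).

Our starting point is the quantity $\min_i(c_{vi}+f_i/u_i)$, the length of a shortest path to the sink in the flow argument of [3, Section 5.2]. We use it as the *mass* of a client at $v$. Every facility then holds mass at most one, and we call the shortfall its *waste*. Up to waste, a solution moves mass until every point holds an integer amount. We first show how to round such flows modulo one. Where there is much waste, removing it pays for all rounding errors. Elsewhere the rounding locates all but a few facilities in each neighborhood, and we add the rest in a constant number of rounds. Capacities are chosen last, by the local search algorithm of Mahdian and Pál [15].

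We borrow several ideas. The round-or-cut method is from [4, 2, 13], and Dai and Li [8] derive cuts from local instances with penalties. Section 3.2 adapts the moat growing of Goemans and Williamson [10]. Section 4.4 combines the selection of separated balls, as in [5, 12], with the descending sequence of balls of Mettu and Plaxton [17]. The forest in Section 5 is the exchange graph of Pál, Tardos and Wexler [19].

Section 2 fixes notation. Section 3 rounds flows modulo one. Sections 4 and 5 treat facility location and $k$-median, and Section 6 lists what remains open.

## 2. NOTATION AND PRELIMINARIES

We are given facilities $F$, clients $C$, a metric $c$ on the disjoint union $V=F\cup C$, and integer capacities $1\le u_i\le|C|$. A *fractional solution* is a pair $(x,y)\ge0$ with
$$\sum_i x_{ij}=1\quad(j\in C),\qquad \sum_j x_{ij}\le u_iy_i\quad(i\in F).$$
Its *size* is $y(F)=\sum_iy_i$, and its *cost* is $c(x)=\sum c_{ij}x_{ij}$. A *solution* is an integral such pair. If $y$ is integral, then $x$ can be made integral at no extra cost, so we may split clients freely.

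The symbol $O(\cdot)$ hides absolute constants that can be read off the proofs. An algorithm can therefore test an inequality that contains it.

In a finite metric space, $B(v,s)$ is the closed ball, and $\kappa_{v,s}=(s-\mathrm{dist}(v,\cdot))^+$ is the *cone* over it. "Lipschitz" means 1-Lipschitz. For a vector $a$ and a function $R\ge0$, define
$$[a]_R=\max\{\langle\phi,a\rangle:\ \phi\text{ Lipschitz},\ 0\le\phi\le R\}.$$
By duality, this is the least cost of shipping $a^+$ into the capacities $a^-$ when a unit at $v$ may be discarded at price $R(v)$. If $a$ is integral, some optimal shipment is integral. The functional is monotone and subadditive in $a$, and $[a]_{LR}\le L[a]_R$ for $L\ge1$.

**Lemma 2.1.** *Let $\phi\ge0$ be Lipschitz and let $\kappa_1,\dots,\kappa_q$ be cones. Then $\min(\phi,\max_a\kappa_a)=\sum_a\phi_a$, where $\phi_a$ is 2-Lipschitz and $0\le\phi_a\le\kappa_a$.*

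*Proof.* Put $M_a=\max(0,\kappa_1,\dots,\kappa_a)$ and $\phi_a=\min(\phi,M_a)-\min(\phi,M_{a-1})$. ∎

We use two published results.

* *Universal facility location* [15]. Suppose that each facility has a nondecreasing, left-continuous cost function of its load. For unit-demand clients in a metric, the sum of facility and service costs can be minimized within a factor 8 in polynomial time.
* *The ellipsoid method* [11]. Given a separation oracle for a polytope whose vertices have polynomial encoding length, one can decide in oracle-polynomial time whether it is empty.

## 3. ROUNDING FLOWS MODULO ONE

In this section $G$ is a graph with positive edge lengths $\ell$, and $d$ is a real vector of demands on its vertices. A flow $f$ has net outflow $\partial f$ and cost $\|f\|=\sum\ell_{uv}|f_{uv}|$. We call $(f,e)$ a *modular flow* with *defect* $e$ if $d-\partial f-e$ is integral.

We are given nonnegative vectors $z$ on the edges and $w$ on the vertices. To *refute* $(z,w)$ is to output an inequality $a\cdot z+b\cdot w\ge\beta$, with $a,b\ge0$, that fails for $(z,w)$ but holds for $(|f|,|e|)$ whenever $(f,e)$ is a modular flow.

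The following operations carry modular flows to modular flows, so a refutation found after them gives one for the original input:

* change the lengths;
* contract a vertex set, adding up its values of $d$ and of $w$;
* pass to an induced subgraph, adding the $z$-value of each leaving edge to $w$ at its inner end.

### 3.1 Thin vectors

Let $\rho\ge0$ be a $\frac12$-Lipschitz function on the vertices. A vector $\delta$ is *$\rho$-thin* if $[\delta]_{\kappa_{v,s}}\le s/36$ whenever $s\le\rho(v)$. A thin vector cannot cancel much of an integral one.

**Lemma 3.1.** *If $\delta$ is $\rho$-thin, $Z$ is integral and $R\le\rho/14$, then $[Z]_R\le2[Z-\delta]_R$.*

*Proof.* Fix an integral optimal shipment for $Z$. Charge each of its moves and discards to the vertex where it starts. Among the optimal functions $\phi$, take one with the least sum. Draw a *down step* $u\to u'$ if something is shipped from $u$ to $u'$, and an *up step* if $\phi(u')=\phi(u)+\mathrm{dist}(u,u')$. By complementary slackness, a down step lowers $\phi$ by its length.

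Let $\phi(v)>0$. From $v$ we can reach a vertex that discards or has $\phi=0$. Otherwise the reachable set $U$ would have $Z(U)\le0$, and we could lower $\phi$ on $U$ while keeping it feasible and optimal. Take a simple path to such a vertex. If it discards, append a down step of length $R=\phi$ that ends at height zero.

Let $s_v$ be the minimum of $\rho(v)/4$ and the length of this path. Then $s_v\ge\phi(v)$. We claim that $B(v,s_v)$ carries a charge of at least $s_v/3$. Take the shortest prefix whose length $l$ is at least $s_v$. All its steps start in the ball. If it is the whole path, it ends at height zero. Otherwise $\rho(v)\le4l$, and it ends at height at most $(\rho(v)+l/2)/14\le l/3$. In both cases its down steps have total length at least $l/3$. Each carries at least one unit, which proves the claim.

Choose disjoint balls $B(a,s_a)$ greedily in order of decreasing radius. Then $\sum s_a\le3[Z]_R$ and $\phi\le\max_a\kappa_{a,3s_a}$. Lemma 2.1 and thinness give
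$$\langle\phi,\delta\rangle\le\sum_a 2\cdot3s_a/36\le[Z]_R/2.$$
Hence $[Z]_R=\langle\phi,Z\rangle\le[Z-\delta]_R+[Z]_R/2$. ∎

Suppose that $d-\delta$ is integral and that both $\delta$ and $-\delta$ are $\rho$-thin. Let $L\ge1$, and let $\phi$ be Lipschitz with $0\le\phi\le L\rho$. Then every modular flow satisfies
$$|\langle\phi,\delta\rangle|\le42L\sum_{uv}|f_{uv}|\min\{\ell_{uv},\max(\phi_u,\phi_v)\}+3\langle\phi,|e|\rangle.\tag{1}$$
Indeed, take $R=\phi/(14L)$ and $Z=\delta-\partial f-e$. Lemma 3.1 gives
$$\langle R,\delta\rangle\le[\partial f+e]_R+[Z]_R\le[\partial f+e]_R+2[-\partial f-e]_R.$$
Bounding the right side edge by edge and vertex by vertex gives (1) for $\delta$. The same argument applies to $-\delta$.

An edge *touches* a ball if it has an end in it. Define
$$\mathrm{vol}(v,s)=\sum_{uu'\text{ touches }B(v,s)}z_{uu'}\min(\ell_{uu'},s)+s\,w(B(v,s)),$$
and fix $\epsilon=10^{-5}$.

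**Lemma 3.2.** *Let $L\ge1$, and suppose that $\mathrm{vol}(v,s)\le\epsilon s$ whenever $s\le\rho(v)$. In polynomial time we can refute $(z,w)$ or find a modular flow with*
$$\|f\|+L\sum_v\rho(v)(|e_v|-3w_v)^+\le168L\;\ell\cdot z.$$

*Proof.* Let $\delta_v$ be $d_v$ minus its nearest integer. For every $v$ and every power of two $s\le\rho(v)$, test whether $[\pm\delta]_{\kappa_{v,s}}\le s/72$.

For $s$ below the shortest edge length, all these tests read $|\delta_v|\le1/72$. If one fails, the inequality $|\delta_v|\le|e_v|+\sum_u|f_{uv}|$ refutes $(z,w)$.

If only other tests fail, take a failure $(v,s)$ with $s$ least. Then $\pm\delta$ are $\rho'$-thin for $\rho'=\min(\rho,s)/2$, and $\kappa_{v,s}\le4\rho'$. Apply (1) with $L=4$ to the function that witnesses the failure. The left side exceeds $s/72$. At $(z,w)$ the right side is at most $168\epsilon s<s/72$, so we have a refutation.

If all tests pass, then $\pm\delta$ are $(\rho/2)$-thin. Minimize the expression in the lemma over $f$, with $e=\delta-\partial f$. By duality, the minimum equals $\langle\phi,\delta\rangle-3\langle|\phi|,w\rangle$ for some Lipschitz $\phi$ with $|\phi|\le L\rho$. If it exceeds $168L\,\ell\cdot z$, then (1), applied to $\phi^+$ or $\phi^-$ with $2L$ in place of $L$, is a refutation. ∎

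### 3.2 A contraction procedure

Put $\epsilon_1=\epsilon/17$ and $\epsilon_0=\epsilon_1/1000$. Suppose that we are given $r>0$ and a decomposition $w=w'+w''$ into nonnegative vectors with
$$w'(B(v,r))\le\epsilon_0\quad\text{for all }v.\tag{2}$$
Let $\Gamma=\ell\cdot z+r\sum_vw''_v$. We contract the places where the volume is large, so that Lemma 3.2 applies inside each contracted set and in what remains.

The procedure works at scales $t_0<t_1<\dots<t_n=r/10^5$. Here $t_{j+1}=8t_j$, and $32t_0$ is less than the shortest edge length. We regard the edges of the current graph as segments. We maintain disjoint closed connected subsets, called *blobs*, of which there are none at first.

* An *active* blob contains a connected subgraph, its *skeleton*. At the end of the stage with scale $t$, each of its points is within $32t$ of the skeleton.
* A *dormant* blob has a *root* vertex and an *age* $a$, which is one of the scales already reached. Each of its points is within $64a$ of the root.

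These distances are measured inside the blob. The *free length* of a path is its length outside all blobs.

To *buy* a path that starts in an active blob, we extend it inside that blob to the skeleton, and do the same at its other end if that lies in an active blob. We reroute it through the root of every dormant blob that it meets. If it ends in a dormant blob, it stops at that root. Between consecutive roots or skeletons we keep a simple path and add its edges to the skeleton. These edges and the blobs met are merged into one active blob.

> **Procedure Contract.** For $t=t_0,\dots,t_n$:
>
> 1. While some vertex $v$ has $\mathrm{vol}(v,t)>\epsilon_1t$ and is farther than $2t$ from every active blob, make $v$ a *seed*. If $v$ lies in a dormant blob, activate that blob, with its root as skeleton. Otherwise create the active blob $\{v\}$ with skeleton $\{v\}$.
> 2. Repeat the following while possible, preferring (a).
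>    * (a) If two active blobs are at free distance at most $16t$, buy a path of least free length between the closest two.
>    * (b) Compute a tree of paths of least free length from each active blob. If one of these paths has free length at most $8t$ and meets dormant blobs of total age above $t/8$, buy it up to the last such blob.
> 3. For each active blob, let $D$ be the free distance from it. Grow the blob to $Q=\{D\le8t\}$, absorbing the dormant blobs inside.
> 4. For each such $Q$, let $A_h$ be the set of vertices with $D\le h$. If $w(Q)\le2\epsilon_0$ and, for some $h\in[3t,4t]$, the edges leaving $A_h$ have total $z$-value at most $\epsilon_0$, then *close* $A_h$. That is, contract it, and lengthen each leaving edge by a segment of length $32t$ at the new vertex. The image of $Q$, with these segments, becomes a dormant blob of age $t$ rooted at the new vertex.

*Figure 1: Contracting the places of large volume.*

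The stated distances are maintained. During Steps 1 and 2, every point of a blob is within $8t$ of its skeleton or root. After Step 2 the sets $Q$ are disjoint, and each point of $Q$ is within $8t+8t+128(t/8)=32t$ of the skeleton. The skeleton lies in $A_h$, so closing adds at most $32t$ to this distance. Each purchase merges blobs, so the procedure takes polynomial time.

### 3.3 The analysis

Let $N$ be the sum, over all stages, of $t$ times the number of active blobs after Step 1. The ages of all dormant blobs ever created add up to at most $N$.

A purchase in Step 2(a) has length at most $32t$ plus 128 times the ages absorbed. A purchase in Step 2(b) has length at most $16t$ plus 128 times the ages absorbed, hence at most 256 times those ages. So all purchases together have length at most $288N$. If $\ell^*$ denotes the last length that each edge has, then
$$\ell^*\cdot z\le\ell\cdot z+32\epsilon_0N.\tag{3}$$

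We record the purchases in the original graph. Keep a set $E_0$ of original edges, and let $\mathrm{dist}_0$ be the original distance with these edges given length zero. Each current vertex $v$ has an original vertex $\pi(v)$ as its *representative*, and $\mathrm{dist}_0(\pi(u),\pi(v))\le\ell_{uv}$ for every current edge. When $uv$ is bought, add a $\mathrm{dist}_0$-shortest path from $\pi(u)$ to $\pi(v)$ to $E_0$. A contracted vertex inherits the representative of a skeleton vertex, and the added segments preserve the inequality.

Thus $E_0$ has length at most $288N$. Moreover, an original vertex inside a vertex $v$ created at scale $t$ satisfies $\mathrm{dist}_0(\cdot,\pi(v))\le32t(1+\frac18+\cdots)\le37t$.

**Lemma 3.3 (Total growth).** *$N=O(\Gamma)$.*

*Proof.* A blob counted in $N$ is a new seed or was left unclosed in the previous stage. Hence
$$N\le\sum_{\text{seeds}}t+8\sum_{\text{unclosed}}t.$$

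First consider the seed balls $B(v,t)$, or the sets $Q$, that have $w$-value above $2\epsilon_0$. Within a stage each of these two families is disjoint, and at most $\sum w''_v/\epsilon_0$ of its members have $w''$-value above $\epsilon_0$.

Any other member has $w'$-value above $\epsilon_0$, and its original vertices are at mutual $\mathrm{dist}_0$ at most $138t\le r/4$. By (2), it does not lie in the original ball of radius $r$ about any of them. So each of its original vertices has at least $r/4$ of the length of $E_0$ within distance $r/2$. Take a maximal set of vertices with this last property at mutual distances above $r$. It has at most $1152N/r$ elements. By (2), all vertices with the property have total $w'$-value at most $1152\epsilon_0N/r$, so there are at most $1152N/r$ such members.

Since $\sum t_j\le\frac87r/10^5$, the two families contribute at most $O(\Gamma)+0.12N$ to the bound on $N$.

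For any other unclosed $Q$, every cut $A_h$ has $z$-value above $\epsilon_0$. Integrating over $h$ shows that Step 3 covered free length of $z$-weight at least $\epsilon_0t$. Such length never becomes free again, so these blobs contribute $O(\ell\cdot z)$.

For any other seed, the edge term of $\mathrm{vol}(v,t)$ exceeds $\epsilon_1t/2$. An edge touches at most two seed balls per stage. Once it touches one while its length is at most $t$, both its ends stay in an active blob until the edge is contracted. It then touches no seed ball of a later stage. So it adds at most $5\ell^*_{uv}z_{uv}$ to the volumes of all seeds. By (3), these seeds contribute at most
$$(10/\epsilon_1)(\ell\cdot z+32\epsilon_0N)=O(\Gamma)+0.32N.$$
Adding the three bounds proves the lemma. ∎

**Lemma 3.4 (Small volume persists).** *Suppose that $v$ is outside all active blobs at the end of stage $i$. Then, for as long as $v$ exists, $\mathrm{vol}(v,s)\le16\epsilon_1s$ for all $s\le t_i$.*

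*Proof.* The volume is monotone in $s$, and proportional to $s$ below $t_0$. So it suffices to show that $\mathrm{vol}(v,t_j)\le2\epsilon_1t_j$ for each $j\le i$.

If $v$ was created in stage $j$ or later, all its edges are longer than $t_j$, and $\mathrm{vol}(v,t_j)\le3\epsilon_0t_j$.

Otherwise $\mathrm{vol}(v,t_j)\le\epsilon_1t_j$ held after Step 1 of stage $j$. For if not, $v$ was within $2t_j$ of an active blob, and it would have stayed in active blobs until it was contracted.

Subsequent closings only shrink $B(v,t_j)$. A closing raises the volume only by lengthening edges that touch the ball and are shorter than $t_j$, and it raises it by at most $\epsilon_0t_j$. Suppose that this happens when $A$ is closed. Then $v$ and the ends of all such short edges are within $4t_j$ of $A$, so they lie in the same set $Q$. A set closed afterwards contains all surviving vertices of $Q$ or none. So the volume cannot rise a second time while $v$ exists. ∎

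We now build a modular flow. We move amounts between representatives and measure costs in $\mathrm{dist}_0$.

When $A$ is closed, let $\rho(v)$ be $1/256$ of the distance from $v$ to the skeleton. Suppose that $v\in A$ has been in active blobs since Step 3 of stage $a$, with $a$ least. If $a=0$, then $\rho(v)=0$. Otherwise $\rho(v)\le t_{a-1}$, and Lemma 3.4 applies with $i=a-1$. Passing to the subgraph induced by $A$ adds at most $\epsilon_0s$ to $\mathrm{vol}(v,s)$. So Lemma 3.2 applies to this subgraph with $L=256$.

Use the flow that it returns, and move all the defects to the skeleton. This gathers the demand of $A$, modulo one, at the new representative. It costs $O(t)$ plus a constant times the sum of $\ell^*_{uv}z_{uv}$ over the edges inside $A$.

In the final graph, apply Lemma 3.2 with $L=256$, where $256\rho$ is the minimum of $t_n$ and the distance to the active skeletons. At vertices within $t_n$ of a skeleton, move the excess $(|e_v|-3w_v)^+$ to one vertex of that skeleton. Reduce all defects modulo one into $[-\frac12,\frac12]$. There are at most $N/t_n$ active skeletons, so now $r\sum(|e_v|-3w_v)^+=O(\Gamma)$.

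Spread the defect of each contracted vertex over its original vertices in proportion to $w$, or arbitrarily if $w$ vanishes there. This preserves the last bound and costs $O(N)$.

By (3) and Lemma 3.3, all these moves cost $O(\Gamma)$. Route them in the original graph, and reduce the flow on each edge of $E_0$ modulo one. These edges then cost at most $144N$. We obtain an integral vector $Y=d-\partial f-e$ such that
$$|\langle\phi,d-Y\rangle|\le3\langle\phi,w'\rangle+O(\Gamma)\quad\text{for all Lipschitz }\phi\text{ with }0\le\phi\le r.\tag{4}$$

If $d\ge0$, then (4) gives $[-Y-3w']_r=O(\Gamma)$. By (2), the vector $3w'$ is $r$-thin, so Lemma 3.1 gives $[-Y]_r=O(\Gamma)$. Cancel the negative entries of $Y$ along an integral optimal shipment. This makes $Y$ nonnegative and preserves (4). We have proved the following.

**Theorem 3.5.** *Given $d\ge0$, $z$, $r$, and $w=w'+w''$ satisfying (2), we can in polynomial time refute $(z,w)$ or find an integral $Y\ge0$ that satisfies (4).*

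## 4. CAPACITATED FACILITY LOCATION

Until the end of this section, distinct points are at positive distance. Fix a fractional solution $(x,y)$ and put $\Lambda=c(x)$. To *separate* is to output a linear inequality that holds for all solutions and fails for $(x,y)$. For a large absolute constant $\lambda$, we will separate or find a solution with
$$\text{size}+\text{cost}/\lambda\le y(F)+O(\Lambda).\tag{5}$$
We stop as soon as we separate, so each step below assumes that this has not happened.

### 4.1 Mass and waste

Define $m(v)=\min_i(c_{vi}+1/u_i)$, and let $i(v)$ attain the minimum. The function $m$ is Lipschitz for $c$, and $m(i)\le1/u_i$. Give each pair $vv'$ the length $c_{vv'}/\min(m(v),m(v'))$. Let $\sigma$ be the resulting shortest-path metric, truncated at 1. Then
$$m(v)\sigma_{vv'}\le2c_{vv'},\qquad\text{and}\qquad c_{vv'}\le2m(v)\sigma_{vv'}\ \text{ if }\sigma_{vv'}<1.\tag{6}$$
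The first bound is clear if $c_{vv'}\ge m(v)/2$, and otherwise follows from $m(v')\ge m(v)/2$. For the second, a step of length $l$ multiplies $m(v)+c(v,\cdot)$ by at most $1+l$. Hence $c_{vv'}\le(\exp(\sigma_{vv'})-1)m(v)$.

In Sections 4.1–4.3, balls and shipments refer to $\sigma$, and $[\cdot]$ means $[\cdot]_1$. A *test function* is Lipschitz for $\sigma$ and takes values in $[0,1]$.

Put $d_j=m(j)$ for each client. The *waste* of facility $i$ is $w_i=y_i-m(i)\sum_jx_{ij}\ge0$. Both vectors vanish elsewhere.

Fix $r=\epsilon_0/1000$. Call $v$ *wasteful* if $w(B(v,r))>\epsilon_0$. Join two wasteful points if they are within $6r$, and call the connected components *groups*. For $\tau\in[r,2r]$, the points within $\tau$ of a group form a *part*. These parts are more than $2r$ apart. Such a part $P$ is *heavy* if $w(P)\ge8$, and *light* otherwise. The remaining points form one more part, $V_0$.

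Let $\tilde c_{ij}=c_{ij}+m(j)$ if $i$ and $j$ lie in different parts, and $\tilde c_{ij}=c_{ij}$ otherwise. A uniformly random $\tau$ puts $i$ and $j$ in different parts with probability at most $\sigma_{ij}/r$. By (6), we can therefore fix $\tau$ so that $\tilde c(x)=O(\Lambda)$.

Let $\Lambda_P$ be the sum of $\tilde c_{ij}x_{ij}$ over pairs with an end in $P$. Comparing $\phi(i)m(i)$ with $\phi(j)m(j)$ for each pair shows that every test function satisfies
$$\Big|\sum_{v\in P}\phi(v)(y_v-w_v-d_v)\Big|\le3\Lambda_P.\tag{7}$$
The same bound holds for any other fractional solution, with its own waste and its own $\Lambda_P$.

**Lemma 4.1.** *We can separate or find an integral $Y\ge0$ with the following properties, where all vectors are restricted to the part in question.*

1. *On $V_0$, $[Y-d-3w]+[d-Y-3w]=O(\Lambda)$.*
2. *On any other part $P$, we have vectors $b,b'\ge0$ of total $O(w(P))$ with $[Y-d-b]+[d-Y-b']=O(\Lambda_P)$.*

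*Proof.* Consider the complete graph on a part $P$ with lengths $\sigma$. Put
$$z_{ij}=m(j)x_{ij},\qquad\eta_j=m(j)\sum_{i\notin P}x_{ij},\qquad\eta_i=\sum_j\tilde c_{ij}x_{ij}.$$
Then $\sigma\cdot z\le2\Lambda_P$ and $\eta(P)\le\Lambda_P$. In a solution, sending $m(j)$ along each assignment edge inside $P$ is a modular flow whose defect is bounded by that solution's $w+\eta$. All these quantities are linear in $(x,y)$, so a refutation of $(z,w+\eta)$ separates.

On $V_0$, use Theorem 3.5 with $w'=w$ and $w''=\eta$, and apply (4) to $r\phi$.

On another part, take $Y=0$ if $\Lambda_P=0$. Otherwise use the theorem with $w'=0$, and with $R=\min(1,\Lambda_P/w(P))$ in place of $r$. It gives $[Y-d]_R+[d-Y]_R=O(\Lambda_P)$. If $R=1$, take $b=b'=0$. If not, let $b$ and $b'$ be the amounts discarded in the two optimal shipments. ∎

### 4.2 The heavy parts

Let $W$ be the total waste of the heavy parts. Let $V'$ be the set of points outside them, and put $C'=C\cap V'$.

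Choose a maximal set of wasteful points of heavy parts at mutual distances above $1/2$, and call them *hubs*. Every point of a heavy part is at distance less than 1 from a hub.

There are at most $W/8$ hubs, since the disjoint balls $B(h,1/4)$ each hold waste at least 8 from a heavy part. Indeed, if the group of $h$ lies in $B(h,1/5)$, then its whole part lies in $B(h,1/4)$. Otherwise a chain in the group leads out of $B(h,1/5)$. It supplies at least $1/(45r)-1$ disjoint balls of radius $r$ inside $B(h,1/4)$, each of waste above $\epsilon_0$.

**Lemma 4.2 (Heavy parts).** *If $\lambda$ is a large enough constant, we can serve $C\setminus C'$ with*
$$\text{size}+\text{cost}/\lambda\le y(V\setminus V')-W/2+O(\Lambda).$$

*Proof.* By Lemma 4.1, we can ship $d$ into $Y$ on the heavy parts at cost $O(\Lambda)$, leaving only $O(W+\Lambda)$ unshipped or unfilled. We may assume that all shipments have length less than 1. When mass $a$ is shipped from $j$ to $v$, move the fraction $a/m(j)$ of client $j$ to $v$. Leave the rest of the client in place. By (6), this costs $O(\Lambda)$.

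Let $L_v$ be the number of clients now at $v$. Since $m$ is Lipschitz for $c$, and by (7),
$$\sum_v|m(v)L_v-Y_v|=O(W+\Lambda),\qquad\sum_vm(v)L_v\le y(V\setminus V')-W+O(\Lambda).$$

Write $u(v)=u_{i(v)}$ and $\Delta_v=L_v\,c_{v,i(v)}=m(v)L_v-L_v/u(v)$. Let $g_v$ be the distance from $L_v$ to the nearest multiple of $u(v)$. Then
$$m(v)g_v\le2|m(v)L_v-Y_v|+2\Delta_v.$$
If $m(v)u(v)\le2$, this follows by comparing $L_v$ with $Y_vu(v)$. Otherwise it follows from $g_v\le L_v$.

Assign each $v$ to a nearest hub. Consider the polytope of vectors $L'$ that keep the total at each hub and keep each $L'_v$ between the multiples of $u(v)$ adjacent to $L_v$. At a vertex of this polytope, at most one coordinate per hub is not a multiple of $u(v)$. Write $L$ as a convex combination of polynomially many vertices, and let $L'$ be a random one of them. Then $\mathbb E|L'_v-L_v|\le2g_v$.

Move clients through the hubs to obtain $L'$, and serve those at $v$ by $\lceil L'_v/u(v)\rceil$ copies of $i(v)$. The expected size is at most $\sum m(v)L_v-\sum\Delta_v+W/8$. By (6), the expected additional cost is at most
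$$\sum\Delta_v+4\sum m(v)g_v\le9\sum\Delta_v+O(W+\Lambda).$$
For large $\lambda$, the best of the vertices satisfies the lemma. ∎

### 4.3 Tokens

For the clients in $C'$ we choose locations before capacities. A *token* at $v\in V$ with load $a$ costs
$$\gamma_v(a)=a\cdot\min\big(\{m(v)\}\cup\{c_{vi}:u_i\ge a\}\big).$$
An *assignment* to a multiset $T$ of tokens distributes $C'$ among them. It pays the $c$-distances travelled and the token costs. Let $U(T)$ be the least cost of an assignment.

The function $\gamma_v$ is nondecreasing and left-continuous, so we can approximate $U(T)$ within a factor 8. Fixing the minimizing term for each token leaves a transportation problem, so some optimal assignment is integral. Moving a token with load $a$ from $v$ to $v'$ raises the cost by at most $2a\,c_{vv'}$.

A token can be realized by one copy of a facility $i$ with $u_i\ge a$, or by $\lceil a/u_{i(v)}\rceil$ copies of $i(v)$. Thus an assignment of cost $D$ gives a solution for $C'$ with
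$$\text{size}+\text{cost}\le|T|+D.\tag{8}$$

From now on $(x^*,y^*)$ is an arbitrary solution, and $\Lambda^*=\Lambda+\tilde c(x^*)$. The vectors $y$ and $y^*$ are restricted to $V'$.

**Lemma 4.3 (Initial tokens).** *There is an absolute constant $K_0$ such that we can find an integral $T\ge0$ and a vector $b^\circ\ge0$ on $V'$ with the following properties.*

1. *$[T-y^*]=O(\Lambda^*)$ for every solution.*
2. *$[y-T-b^\circ]=O(\Lambda)$, and $b^\circ(B(v,r))\le K_0$ for all $v$.*

*Proof.* We work in each part separately and add the bounds.

On $V_0$, take $T=Y$ and $b^\circ=4w$. Lemma 4.1 and (7) give $[y-T-b^\circ]=O(\Lambda)$ and $[Y-y^*-3w]=O(\Lambda^*)$. Since $3w$ is $r$-thin on $V_0$, Lemma 3.1 gives $[Y-y^*]=O(\Lambda^*)$.

On a light part $P$, the total of $b$ is at most an integer constant $q$. Put $E=[Y-y^*-b]$. By Lemma 4.1 and (7), these quantities add up to $O(\Lambda^*)$ over the light parts.

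Let $\rho(v)$ be the least radius whose ball about $v$ has $b$-value above $1/36$, truncated at 1. This function is Lipschitz, and $b$ is $(\rho/2)$-thin. Among the balls $B(v,\rho(v))$ with $\rho(v)<1$, choose disjoint ones greedily in order of increasing radius. Let $H$ be the set of their centers. Then $|H|\le36q$ and $\min(1,\sigma(v,H))\le2\rho(v)$.

For a test function $\phi$, let $h$ be its maximum on $H$, or zero if $H$ is empty. Then $(\phi-h)^+\le2\rho$, so Lemma 3.1 gives $\langle(\phi-h)^+,Y-y^*\rangle=O(E)$. Also $\langle\min(\phi,h),Y-y^*\rangle\le E+qh$. Therefore
$$[Y-y^*-q\mathbf 1_H]=O(E).$$

For each unit of $q\mathbf 1_H$ in turn, delete a nearest remaining unit of $Y$, if there is one. Let $T$ be what is left. Removing the two units at most doubles the cost of an integral shipment. Indeed, if another unit of $Y$ was shipped to that unit of $H$, it is at least as far from it as the deleted unit. So it can take over the deleted unit's destination or discard. There are at most $36q^2$ steps, and hence $[T-y^*]=O(E)$.

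On $P$ put $b^\circ=w+b'+Y-T$. This has total $O(1)$, and $[y-T-b^\circ]=O(\Lambda_P)$.

Finally, a ball of radius $r$ meets at most one light part. If it meets $V_0$, its center is not wasteful. This gives $K_0$. ∎

Let $T_0$ consist of $T$ and one token at each hub.

**Lemma 4.4.** *For every solution there is a multiset $O$ of tokens and an assignment to $T_0+O$ of cost $O(\Lambda^*)$ in which each $o\in O$ has load at most $1/m(o)$. Moreover, every test function satisfies*
$$\langle\phi,O\rangle\le\langle\phi,y^*-T\rangle+O(\Lambda^*).\tag{9}$$

*Proof.* Regard each copy opened in $V'$ as a token of zero cost. Take an integral optimal shipment of $T$ into $y^*$, using only lengths below 1. Move each matched copy to its partner in $T$. A copy at $i$ has load at most $1/m(i)$, so by (6) the move costs at most four times its $\sigma$-length. Let $O$ be the unmatched copies. Lemma 4.3 bounds the total cost and gives (9).

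If $j\in C'$ was served by a facility $i$ in a heavy part, send it to a hub nearest to $i$. By (6), this costs $O(c_{ij}+m(i))=O(\tilde c_{ij})$, including the token cost. ∎

### 4.4 A procedure for adding tokens

From here on, balls and cones refer to $c$. Let $U_T(v,R)$ be the least cost of an assignment to $T$ in which a client $j$ may be left unserved at price $\kappa_{v,R}(j)$. The prices can be modelled by a facility of linear cost at each client. So we can compute a value $\hat U_T(v,R)$ between $U_T(v,R)$ and $8U_T(v,R)$.

If an assignment to $T+O$ has no token of $O$ in $B(v,R)$, then its clients and tokens in that ball pay at least $U_T(v,R)$. To see this, leave unserved all clients outside the ball and all clients assigned outside it.

**Lemma 4.5 (Unloading).** *Take an assignment to $T+O$ of cost $D$, a submultiset $O_0\subseteq O$, and radii $R_o$ for $o\in O_0$. There is an assignment to $T+O$, in which no token of $O$ has a larger load than before, with*
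$$\text{cost}+\sum_{o\in O_0}R_o\cdot\mathrm{load}(o)\le3D+3\sum_{o\in O_0}U_T(o,R_o).$$

*Proof.* Give each token $t$ a capacity $a_t$. For $t\in O$, this is its present load. For $t\in T$, it is the largest of its present load and its loads in the optimal assignments defining the values $U_T(o,R_o)$. Then $\sum\gamma_t(a_t)\le D+\sum U_T(o,R_o)$.

Put $R_t=0$ for $t\notin O_0$. Consider the transportation problem with these capacities and a fee $R_t$ per unit at $t$. By duality, its value is at most
$$\sum_j\phi(j)-\sum_ta_t(\phi(t)-R_t)^+$$
for some Lipschitz $\phi\ge0$. Let $M=\max_{o\in O_0}\kappa_{o,R_o}$ and $\phi_0=(\phi-M)^+$. By Lemma 2.1, write $\phi=\phi_0+\sum_o\phi_o$. Since $M(t)\ge R_t$, the value is at most
$$\Big(\sum_j\phi_0(j)-\sum_{t\in T+O}a_t\phi_0(t)\Big)+\sum_{o\in O_0}\Big(\sum_j\phi_o(j)-\sum_{t\in T}a_t\phi_o(t)\Big).$$
All these functions are nonnegative and 2-Lipschitz, and $\phi_o\le\kappa_{o,R_o}$. The given assignment bounds the first bracket by $2D$. The assignment defining $U_T(o,R_o)$ bounds the bracket of $o$ by $2U_T(o,R_o)$. ∎

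> **Procedure Add**$(T,\mathcal R,\theta)$, where $\mathcal R$ is a family of pairs $(v,R)$.
>
> 1. Call a pair *needy* if $\hat U_T(v,R)>\theta$.
> 2. Scan the needy pairs by increasing $R$. Select $(v,R)$ if $c_{vv'}>2(R+R')$ for every pair $(v',R')$ already selected.
> 3. For each selected pair, put $v_0=v$ and $R_n=R/2^n$. Let $v_{n+1}$ maximize $\hat U_T(\cdot,R_{n+1})$ over $B(v_n,R_n)$. When $R_n$ is below the least distance, place a token at $v_n$.
> 4. Return the set $S$ of placed tokens.

*Figure 2: One round of additions.*

The balls in Step 3 lie in $B(v,2R)$, which we call the *territory* of the token. Territories are disjoint. For every needy pair $(v,R)$, some territory lies in $B(v,6R)$.

**Lemma 4.6 (One round).** *Given an assignment to $T+O$ of cost $D$, there is an assignment to $T+S+O'$ of cost $O(D)$, where $O'\subseteq O$ and no load on $O'$ has increased. All but $8D/\theta$ of the territories contain a token of $O\setminus O'$.*

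*Proof.* If a selected ball contains no token of $O$, the assignment pays at least $\theta/8$ in it. There are at most $8D/\theta$ such balls, and we leave their new tokens idle.

For any other selected ball, let $s$ be its new token. Let $n$ be the last index for which $B(v_n,R_n)$ contains some $o\in O$. If $n$ is the final index, then $o$ is already at $s$. Otherwise $c_{os}\le3R_n=6R_{n+1}$, and
$$U_T(o,R_{n+1})\le8U_T(v_{n+1},R_{n+1}).$$
The ball $B(v_{n+1},R_{n+1})$ contains no token of $O$, so the right side is at most 8 times the cost paid in the territory. Apply Lemma 4.5 to all these tokens $o$, with their radii $R_{n+1}$. Then move each $o$ to its $s$. ∎

The algorithm uses a small constant $\theta$, fixed below. Put $K=\lceil K_0\rceil+1$ and $R(v)=r\,m(v)/100$.

> **Algorithm Complete.**
>
> 1. For $a=1,\dots,K$, let $T_a=T_{a-1}+\text{Add}(T_{a-1},\{(v,R(v)):v\in V\},\theta/8)$.
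> 2. Call $v$ *stubborn* if $\hat U_{T_K}(v,R(v))>\theta$. Let $X$ be a maximal set of stubborn points at mutual $\sigma$-distances above $r/2$.
> 3. Let $S=\text{Add}(T_K,\mathcal R,\theta)$. For each $v$, the family $\mathcal R$ has the radii $R(v),2R(v),4R(v),\dots$, up to the first that exceeds the diameter plus one.
> 4. Let $T^+=T_K+S+X$. Compute an assignment to $T^+$ of cost $\hat U\le8U(T^+)$.

*Figure 3: Serving the clients outside the heavy parts.*

### 4.5 The analysis

Define $\psi=\min(1,(2-2\sigma(\cdot,X)/r)^+)$. It equals 1 within $\sigma$-distance $r/2$ of $X$ and vanishes beyond distance $r$. Also, $r\psi/2$ is a test function. Put $\Psi(y^*)=\langle\psi,y^*-T\rangle$. By Lemma 4.3,
$$\Psi(y)\le K_0|X|+O(\Lambda).\tag{10}$$

We derive two inequalities that hold for every solution. Start from Lemma 4.4 and apply Lemma 4.6 to each of the $K+1$ rounds. This gives an assignment to $T_K+S+O'$ of cost $O(\Lambda^*)$. By (9) with $\phi=1$,
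$$|T_K|+|S|+|O'|\le W/8+y^*(V')+O(\Lambda^*).\tag{11}$$

*Counting $X$.* Adding tokens never raises $U_T(v,R)$. So for $v\in X$, the pair $(v,R(v))$ was needy in each of the first $K$ rounds. Each of these rounds has a territory inside $B(v,6R(v))$. By (6), this ball is within $\sigma$-distance $r/8$ of $v$, so different points of $X$ give different territories. All but $O(\Lambda^*)$ of these territories used up a token of $O$. By (9),
$$K|X|\le\Psi(y^*)+O(\Lambda^*).\tag{12}$$

*Removing $O'$.* Let $O_1$ consist of the tokens of $O'$ at stubborn points, and let $O_2$ be the rest. By (9), $|O_1|\le\Psi(y^*)+O(\Lambda^*)$. We claim that
$$U(T^+)\le O(\Lambda^*)+5|O_1|+O(\theta/r)\,|O_2|.\tag{13}$$

Suppose first that some $o\in O_2$ has no needy pair in Step 3. At its largest radius every price exceeds $1>\theta$, so an integral optimum leaves no client unserved. Then $U(T_K)\le\theta$, and (13) holds.

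Otherwise, for $o\in O_2$, let $R_o$ be half its smallest needy radius. Then $R_o\ge R(o)$ and $U_{T_K}(o,R_o)\le\theta$. Some $s\in S$ has $c_{os}\le12R_o$, and hence $c_{os}+m(s)=O(R_o/r)$.

If $s$ is not stubborn, make it the *target* of $o$. If it is stubborn, take as target a token of $X$ within $\sigma$-distance $r/2$ of $s$. By (6), in both cases the target $t$ satisfies $c_{ot}+m(t)=O(R_o/r)$.

Apply Lemma 4.5, with $T_K$ in the role of $T$, to the tokens of $O_2$ and to the targets in $S$. Give a target $s$ the radius $R(s)$. There are at most $2|O_2|$ such tokens, and each has local value at most $\theta$. Now send the remaining load of each $o\in O_2$ to its target, and pay $m(t)$ per unit for the entire load of each target $t$. A unit left on an unloaded token of radius $R$ costs $O(R/r)$ in this step.

Finally, send the load of each $o\in O_1$ to a token $t\in X$ within $\sigma$-distance $r/2$, again paying $m(t)$ per unit. This load is at most $1/m(o)$, so by (6) it costs at most 5. This proves (13).

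The constant in the last term of (13) does not depend on $\theta$. Fix $\theta$ so that this term is at most $|O_2|/8$. Then (11) and (13) give
$$|T^+|+\hat U\le W/8+y^*(V')+|X|+40\Psi(y^*)+O(\Lambda^*).\tag{14}$$

Inequalities (12) and (14) are linear in $(x^*,y^*)$, and the algorithm knows their coefficients. If either fails at $(x,y)$, we separate. If both hold, then (10) and (12) give $|X|=O(\Lambda)$ and $\Psi(y)\le O(\Lambda)$. So (14) gives
$$|T^+|+\hat U\le W/8+y(V')+O(\Lambda).$$
Together with (8) and Lemma 4.2, this proves (5).

It remains to find $(x,y)$. Let each copy cost $\mu>0$, and let $c_{\min}$ be the least positive distance. A smallest solution of zero cost, if one exists, is found by using the largest facility at each location. Next add $c_{\min}/|C|$ to all distances between distinct points. This at most doubles any positive cost. Scale the distances and the opening cost so that the latter is $\lambda$.

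For each $k'\le|C|$ and each power of two $B$ in the range of possible costs, consider the convex hull of the solutions of size at most $k'$ and cost at most $B$. Run the ellipsoid method on it. At each query, check these two bounds and the constraints of Section 2, and then run the algorithm of this section.

If every query is separated, the hull is empty. Otherwise (5) gives a solution with $\lambda\cdot\text{size}+\text{cost}\le\lambda k'+O(B)$. Keeping the best solution found, we obtain the following result.

**Theorem 4.7.** *There is an absolute constant $\alpha$ with the following property. For metric instances with unit demands and non-uniform soft capacities, and any $\mu>0$, a deterministic polynomial-time algorithm finds a solution $(x,y)$ such that every solution $(x^*,y^*)$ satisfies*
$$\mu\,y(F)+c(x)\le\mu\,y^*(F)+\alpha\,c(x^*).$$

## 5. THE CAPACITATED k-MEDIAN PROBLEM

We now require size at most $k$. We assume that this is feasible, and write OPT for the least cost.

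### 5.1 Combining two solutions

**Lemma 5.1.** *Take two solutions of sizes $k_1\le k<k_2$ and costs $C_1,C_2$. In polynomial time we can find a solution of size at most $k$ and cost at most*
$$C_2+12\,\frac{k_2-k}{k_2-k_1}\,(C_1+C_2).$$

*Proof.* Put $q=k_2-k$, $M=k_2-k_1$ and $D=C_1+C_2$. If $2q>M$ or $D=0$, return the first solution.

Otherwise form a bipartite graph, with the copies of the second solution on the left and those of the first on the right. Each client sends one unit from its left copy to its right copy. This flow costs at most $D$. Cancel cycles, without raising the cost, until its support is a forest.

Let $\beta=4D/M$. Detach every edge of cost above $\beta$ by splitting both its ends, and root the remaining trees. While one of them costs more than $\beta$, take a lowest vertex whose subtree does. Each branch at this vertex costs at most $2\beta$. Split the vertex to detach branches of total cost in $(\beta,3\beta]$. In all we make at most $2D/\beta=M/2$ splits.

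The *gain* of a resulting tree is the number of its left vertices that were never split, minus the number of its right vertices. The total gain starts at $M$, and each split lowers it by at most one. So it ends at $M/2\ge q$ or more. Hence some set of at most $q$ trees of positive gain has total gain at least $q$. None of these is a detached expensive edge, so each costs at most $3\beta$.

Start from the second solution and move clients along the chosen trees. Open their right vertices and close their unsplit left vertices. All capacities are respected, the size drops by at least $q$, and the cost rises by at most $3\beta q$. ∎

### 5.2 The analysis

The case $\mathrm{OPT}=0$ is solved directly, so let $\mathrm{OPT}\ge c_{\min}$. Apply Theorem 4.7 with $\mu=c_{\min}/k$, and keep doubling $\mu$ until the size is at most $k$. This happens at the latest when $\mu>\alpha\,\mathrm{OPT}$.

If the first call succeeds, its cost is at most $(\alpha+1)\mathrm{OPT}$. Otherwise the last two calls, with prices $\mu$ and $2\mu$, give sizes $k_2>k\ge k_1$ and costs with
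$$C_2+\mu(k_2-k)\le\alpha\,\mathrm{OPT},\qquad C_1\le\alpha\,\mathrm{OPT}+2\mu(k-k_1).$$
It follows that
$$\frac{k_2-k}{k_2-k_1}(C_1+C_2)\le2\alpha\,\mathrm{OPT}+2\mu(k_2-k)\le4\alpha\,\mathrm{OPT}.$$
Lemma 5.1 then returns a feasible solution of cost at most $49\alpha\,\mathrm{OPT}$. This proves our main result.

**Theorem 5.2.** *Metric $k$-median with unit demands and non-uniform soft capacities has a deterministic polynomial-time $O(1)$-approximation algorithm. The algorithm opens at most $k$ copies and exceeds no capacity.*

## 6. CONCLUSIONS AND OPEN PROBLEMS

A bound on the number of facilities and non-uniform soft capacities can be met together at a constant-factor loss. The constant is enormous and the algorithm uses the ellipsoid method. A direct local search with a small ratio would therefore be of real interest.

Two extensions remain open. The first is non-uniform hard capacities. Our tokens choose their facilities independently, and this needs an unlimited supply of copies. The second is Theorem 4.7 with unequal opening costs. Full facilities would then have different masses, and the reduction to flows modulo one would no longer apply.

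## REFERENCES

[1] M. Adamczyk, J. Byrka, J. Marcinkowski, S. M. Meesum and M. Włodarczyk. Constant-factor FPT approximation for capacitated k-median. ESA 2019.

[2] H.-C. An, M. Singh and O. Svensson. LP-based algorithms for capacitated facility location. FOCS 2014.

[3] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala and V. Pandit. Local search heuristics for k-median and facility location problems. STOC 2001.

[4] R. Carr, L. Fleischer, V. Leung and C. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. SODA 2000.

[5] M. Charikar, S. Guha, É. Tardos and D. Shmoys. A constant-factor approximation algorithm for the k-median problem. STOC 1999.

[6] J. Chuzhoy and Y. Rabani. Approximating k-median with non-uniform capacities. SODA 2005.

[7] V. Cohen-Addad and J. Li. On the fixed-parameter tractability of capacitated clustering. ICALP 2019.

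[8] H. Dai and S. Li. Simpler algorithms for capacitated k-median with (1+ε)-violations using new inequalities. arXiv:2610.23348, 2026.

[9] G. Demirci and S. Li. Constant approximation for capacitated k-median with (1+ε)-capacity violation. ICALP 2016.

[10] M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. SIAM J. Comput. 24, 1995.

[11] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*, Chapter 6. Springer, 1988.

[12] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and k-median problems using the primal-dual schema and Lagrangian relaxation. J. ACM 48, 2001.

[13] S. Li. On uniform capacitated k-median beyond the natural LP relaxation. SODA 2015; arXiv:1409.6739.

[14] S. Li. Approximating capacitated k-median with (1+ε)k open facilities. SODA 2016.

[15] M. Mahdian and M. Pál. Universal facility location. ESA 2003.

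[16] M. Mahdian, Y. Ye and J. Zhang. Approximation algorithms for metric facility location problems. SIAM J. Comput. 36, 2006.

[17] R. Mettu and C. G. Plaxton. The online median problem. SIAM J. Comput. 32, 2003.

[18] OpenAI. The approximation threshold for metric k-median. Preprint, github.com/openai/math, 2026.

[19] M. Pál, É. Tardos and T. Wexler. Facility location with nonuniform hard capacities. FOCS 2001.
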